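# Designing the Control Arm for Sparsely Biased External Controls: The Exact Minimax Gain and a Sharp Threshold at $K/\log K$

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls (ECs) can reduce the number of concurrent controls (CCs) that a randomized experiment needs when the bias function between the two is sparse. Oracle guarantees for this gain require every nonzero bias to be detectably large. Without that requirement, a trial balanced over $K$ strata has no gain in rate once about $\sqrt K$ strata are biased. We show that this barrier belongs to the design, and we find the true limit. Suppose that at most $s$ strata carry biases of arbitrary size. Over all estimators and all sequential rules for enrolling $n_0$ CCs, the control arm's share of the minimax risk for the average treatment effect is asymptotically
$$\frac{\sigma^2}{n_0}\,\sin^2\!\Big(\min\Big\{\sqrt{c_0\,s\log s/K},\ \frac{\pi}{2}\Big\}\Big),\qquad c_0=\sqrt{\frac{2}{\pi e}} .$$
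ECs therefore give a guaranteed first-order gain up to $s\approx5.10\,K/\log K$, and none beyond. The optimal design needs no outcome model and no minimum signal, and it yields uniformly valid confidence intervals. We also find the exact risk when enrollment must be fixed in advance.

## 1 INTRODUCTION

A randomized experiment (RE) with a small control arm can be supplemented by ECs, provided that the differences between ECs and CCs are accounted for (Pocock, 1976). Cheng, Wu and Yang (2023) expand these differences in a sieve and select the nonzero terms by penalized regression. They obtain an oracle property, and with it an efficiency gain for the average treatment effect (ATE). Gao et al. (2025) use penalization in a related way to select comparable ECs.

The potential gain is large. Take the simplest sieve, the indicators of $K$ strata, of which $s$ are biased. With plentiful ECs and balanced enrollment, an oracle that knows the biased strata reduces the variance due to the control arm from $\sigma^2/n_0$ to $(s/K)\sigma^2/n_0$. However, the oracle property assumes that the relevant coefficients dominate the penalty level. A trial planner cannot verify this, and the property is not uniform in the parameters (Leeb and Pötscher, 2008). We ask how much of the gain can be guaranteed.

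The known answers are discouraging. With unrestricted bias, strict type I error control typically rules out power gains (Kopp-Schneider et al., 2020), and confidence intervals cannot adapt to the size of the bias (Chen et al., 2021). Yao and Yin (2026) accordingly optimize risk relative to oracles over smoothness classes. Sparsity helps only to a point. Collier et al. (2017) show that the minimax squared error for the sum of an $s$-sparse vector in $\mathbb R^K$, observed in standard Gaussian noise, is of order $s^2\log(1+K/s^2)$; see Xie and Huang (2025) for general weights. For $s\ge\sqrt K$, this is the order obtained by ignoring sparsity. All of these results take the allocation of patients as given. Shoji et al. (2026) bring historical controls into the randomization scheme, but we know of no minimax theory for allocation under sparse bias.

The closest ideas come from other fields. Precision sampling (Andoni et al., 2011) estimates a sum by measuring its terms with random, heavy-tailed precisions. Adaptive sensing improves the detection and support recovery of sparse signals with a given minimum magnitude (Haupt et al., 2011; Castro, 2014). Lee and Valiant (2021) determine, up to constants, the sequential sample complexity of estimating the fraction of positive coins when a known gap separates them from the negative ones. They also show that non-adaptive sampling loses a logarithm. Our problem has no gap, so biases can occupy all scales at once. This produces the factor $\log s$ and the threshold.

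This paper makes three contributions.

1. We determine the minimax risk over all sequential designs, including its constant. The range of sparsity in which ECs improve the rate of the control arm grows from $o(\sqrt K)$ to $o(K/\log K)$.
2. We construct a design that attains this risk for arbitrary outcome means and unknown sub-Gaussian error laws, with uniformly valid intervals and tests.
3. We determine the corresponding risk for non-adaptive designs with Gaussian errors. The threshold is then $(\pi^2/16)K/(\log K\log\log K)$, so most of the improvement needs no interim analysis.

Section 2 states the problem, Section 3 presents the method and the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 PROBLEM SETUP

The covariate $X$ takes values in $\{1,\dots,K\}$, with equal probabilities in the target population. In stratum $j$, write $\mu_{1,1}(j)$, $\mu_{0,1}(j)$ and $\mu_{0,0}(j)$ for the mean outcomes of treated patients, CCs and ECs. The ATE and the bias function are
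$$\tau=\frac1K\sum_{j=1}^K\{\mu_{1,1}(j)-\mu_{0,1}(j)\},\qquad \delta_j=\mu_{0,0}(j)-\mu_{0,1}(j).$$

**Assumption 1.** The outcomes in the $3K$ combinations of group and stratum form independent i.i.d. sequences. Every outcome has variance $\sigma^2$ and satisfies $\mathbb E e^{u(Y-\mathbb EY)}\le e^{\kappa^2\sigma^2u^2/2}$ for all real $u$. The constants $\sigma>0$ and $\kappa\ge1$ are known.

**Assumption 2.** At most $s$ of the $\delta_j$ are nonzero.

Assumption 1 reflects randomization within strata and the absence of drift during the trial. The error laws are unknown and may differ between sequences. The means are unrestricted apart from Assumption 2, and the nonzero biases may have any locations, signs and sizes. Let $\mathcal P$ denote this model.

A *sequential design* requests outcomes one at a time. It chooses the group and stratum of each request from the earlier outcomes and from independent random numbers. It may use at most $n_1$ treated patients, $n_0$ CCs and $m$ ECs. In particular, ECs are retrieved by stratum from a database, as in a matched analysis. A design is *non-adaptive* if its requests depend only on the random numbers. Define
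$$\mathcal R_{\rm seq}=\inf_{\text{design},\,\hat\tau}\ \sup_{\mathcal P}\ \mathbb E(\hat\tau-\tau)^2 .$$
Define $\mathcal R_{\rm non}$ in the same way for non-adaptive designs and Gaussian errors.

**Assumption 3.** As $K\to\infty$, we have $s\to\infty$, $n_0/K\to\infty$ and $ms/(Kn_0)\to\infty$. The number $n_1$ is a positive multiple of $K$.

The condition on $m$ makes the sampling error of the ECs negligible. The divisibility of $n_1$ only avoids rounding.

## 3 A MULTISCALE ENROLLMENT METHOD

### 3.1 Main Idea

With bars denoting averages over strata, $\tau=\bar\mu_{1,1}-\bar\mu_{0,0}+\bar\delta$. The CCs are therefore needed only for $\bar\delta$. Measure bias in units of the standard error of one stratum under balanced enrollment. Biases of size about one are then individually invisible, yet their sum exceeds the total noise $\sqrt K$ once $s>\sqrt K$. Four devices overcome this. We describe them informally here and specify them in Section S2.1.

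*Random depth.* Seeing a bias of size $\theta$ takes about $\theta^{-2}$ times the average enrollment. We examine a stratum to that depth with probability proportional to $\theta^2$, so that every scale has the same expected cost. Biases below about $s^{-1/2}$ can be ignored, which leaves of order $\log s$ scales. This adapts precision sampling and randomized truncation (Rhee and Glynn, 2015).

*Early stopping.* Most strata are unbiased and should be abandoned quickly. For i.i.d. inputs $\psi_1,\psi_2,\ldots\in[-1,1]$, put
$$r_t=\Big\{\frac{1}{t(t-1)}\sum_{i\ne i'\le t}\psi_i\psi_{i'}\Big\}_+ .\tag{1}$$
Let $\tilde r_2=1$. For $t\ge3$, let $\tilde r_t$ be the average of the $t$ values of $r_{t-1}$ obtained by leaving out one of $\psi_1,\dots,\psi_t$. Our *screen* survives step $t$ with probability $r_t/\tilde r_t$, where $0/0=0$. In particular, it stops whenever the $t$-statistic of the inputs is at most one in absolute value. This boundary produces the constant
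$$c_0=\mathbb E(\xi^2-1)_+=\sqrt{2/(\pi e)}\approx0.484,\qquad \xi\sim\mathcal N(0,1).$$
The special role of the boundary $\pm\sqrt t$ for random walks is classical (Breiman, 1967; Greenwood and Perkins, 1983).

*Reweighting by repetition.* A detected bias must be divided by its detection probability, which is unknown. We estimate the reciprocal of that probability by repeating the search on new patients until it succeeds again. This is inverse binomial sampling, also called geometric resampling (Haldane, 1945; Neu and Bartók, 2013). It removes the selection bias for every error law.

*Reuse of the screening data.* Observations that detect nothing still estimate smaller biases linearly. Let $B(x)$ be the fraction of a bias at depth $s^x$ that is left to the reweighted term, and let $\omega^2=c_0s\log s/K$. The variance relative to $\sigma^2/n_0$ turns out to be
$$\int_0^1B^2\cdot\Big\{\omega^2+\int_0^1(B'/B)^2\Big\}.$$
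For $\omega<\pi/2$ and $B(x)=\cos\omega/\cos\{\omega(1-x)\}$, this equals $\sin^2\omega$.

### 3.2 Theoretical Properties

Write $\Psi(\gamma)=\sin^2(\min\{\sqrt\gamma,\pi/2\})$.

**Theorem 1 (Sequential designs).** Under Assumptions 1–3,
$$\mathcal R_{\rm seq}=\frac{\sigma^2}{n_1}+\{1+o(1)\}\,\frac{\sigma^2}{n_0}\,\Psi\Big(c_0\frac{s\log s}{K}\Big).$$
The lower bound holds even if the errors are Gaussian and the EC means are known.

The lower bound covers designs that use the outcomes in one stratum to steer enrollment in the others. It rests on a sharp bound for the Fisher information that any stopping rule can collect per patient (Lemma S3).

**Theorem 2 (Uniform inference).** Let $\mathcal R^*=\sigma^2/n_1+(\sigma^2/n_0)\Psi(c_0s\log s/K)$. Under Assumptions 1–3, there are a design and an estimator that attain the risk in Theorem 1 and satisfy, for every $z>0$ and either sign,
$$\limsup_{K\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big\{\pm(\hat\tau-\tau)>z\sqrt{\mathcal R^*}\big\}\le1-\Phi(z),$$
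where $\Phi$ is the standard normal distribution function.

Hence $\hat\tau\pm\Phi^{-1}(1-\alpha/2)\sqrt{\mathcal R^*}$ has asymptotic coverage at least $1-\alpha$, uniformly over the model. Its length is known before the trial starts.

**Theorem 3 (Non-adaptive designs).** Under Assumptions 1–3 with Gaussian errors,
$$\mathcal R_{\rm non}=\frac{\sigma^2}{n_1}+\{1+o(1)\}\,\frac{\sigma^2}{n_0}\,\Psi\Big(2\,\frac{s\log s}{K}\,\log\frac{K\log s}{s}\Big).$$

### 3.3 Comparison with the Balanced Design and the RE-only Estimator

The balanced RE-only estimator has risk $\sigma^2/n_1+\{1+o(1)\}\sigma^2/n_0$. The table gives the factor that multiplies $\sigma^2/n_0$ when ECs are used. Its first two rows take the EC means as known.

| Enrollment of CCs | Factor | Tends to zero if and only if |
|---|---|---|
| Balanced, biased strata known | $s/K$ | $s=o(K)$ |
| Balanced (Collier et al., 2017) | of order $(s^2/K)\log(1+K/s^2)$ | $s=o(\sqrt K)$ |
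| Best non-adaptive | $\Psi\{2(s/K)\log s\,\log(K\log s/s)\}$ | $s=o\{K/(\log K\log\log K)\}$ |
| Best sequential | $\Psi\{c_0(s/K)\log s\}$ | $s=o(K/\log K)$ |

When $s=o(K/\log K)$, the variance of the balanced oracle is attained uniformly up to the factor $c_0\log s$, and no design has a smaller factor. For example, let $s=K^{2/3}$. Balanced enrollment then leaves a factor of order one, while the optimal design achieves $(2c_0/3)K^{-1/3}\log K$.

When $s\sim aK/\log K$, the factor converges to $\Psi(c_0a)$, which is about $0.41$ at $a=1$. The limit is below one exactly when
$$a<\frac{\pi^2}{4c_0}=\frac{\pi^2}{4}\sqrt{\frac{\pi e}{2}}\approx5.10 .$$
Consequently, if a fixed positive fraction of the strata may be biased, no design and no number of ECs improves the worst-case risk to first order. For non-adaptive designs with $s\sim aK/(\log K\log\log K)$, the limit is $\Psi(4a)$ and the threshold is $a=\pi^2/16$.

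## 4 DISCUSSION

Sparsity of the bias function is worth much more when it is used to plan the control arm than when it is used only in the analysis. Theorems 1 and 3 give its exact asymptotic value.

The results have several limitations. They concern a stratum sieve and do not cover global bases such as polynomials. They take $\sigma$ and an upper bound $s$ as given, and the validity of the intervals depends on that bound. The deepest searches ask a few strata for roughly $s$ times the average number of CCs, up to logarithmic factors. This suits large experiments with a small holdout group better than small clinical trials. Finally, the remainders in our proofs decay only logarithmically, and we make no finite-sample or empirical claims.

The proofs also apply to an external sample fixed in advance, with $m/K$ records per stratum, if $m/(Kn_0)\to\infty$. One then matches $\lfloor m/(2Kn_0)\rfloor$ ECs to each CC in Section S1.1. The exact risk with smaller fixed external samples, or with caps on enrollment per stratum, remains open.

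## References

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.

Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.

Chen, S., Zhang, B. and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.

Cheng, Y., Wu, L. and Yang, S. (2023). Enhancing treatment effect estimation: a model robust approach integrating randomized experiments and external controls using the double penalty integration estimator. *UAI*.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

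Gao, C., Yang, S., Shan, M., Ye, W., Lipkovich, I. and Faries, D. (2025). Improving randomized controlled trial analysis via data-adaptive borrowing. *Biometrika* 112.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Greenwood, P. and Perkins, E. (1983). A conditioned limit theorem for random walk and Brownian local time on square root boundaries. *Ann. Probab.* 11.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57.

Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biom. J.* 62.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.

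Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Neu, G. and Bartók, G. (2013). An efficient algorithm for learning with semi-bandit feedback. *ALT*.

Pocock, S. J. (1976). The combination of randomized and historical controls in clinical trials. *J. Chronic Dis.* 29.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Shoji, M., Yokota, I. and Herrmann, C. (2026). Stratified randomization incorporating historical control data. arXiv:2611.17875.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

Yao, Z. and Yin, G. (2026). Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641.

---

# SUPPLEMENTARY MATERIAL

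Section S1 gives a reduction and two sequential tools. Section S2 proves the theorems.

Throughout, $\epsilon=s/K$, $L=\log s$ and $\lambda=\log(L/\epsilon)$. We fix $\eta\in(0,0.01)$ and prove each bound up to a factor $1+O(\eta)$, for large $K$, uniformly over the model. Letting $\eta\to0$ slowly then gives the theorems, because $\Psi$ is nondecreasing and $\Psi(a\gamma)\ge a\Psi(\gamma)$ for $0\le a\le1$. Implied constants and $C$ may depend on $\eta$ and $\kappa$, except that the constant in $O(\eta)$ is absolute. The upper and lower bounds use separate local notation.

## S1 Preliminaries

### S1.1 Reduction for the upper bounds

Let $\omega^2=c\epsilon L$, where $c=c_0$ for Theorem 1 and $c=2(1+\eta)\lambda$ for Theorem 3. If $\omega>\pi/2-\eta$, the balanced RE-only estimator suffices. Assume that $\omega\le\pi/2-\eta$.

Estimate $\bar\mu_{1,1}$ by a balanced treated sample, with variance $\sigma^2/n_1$. Estimate $\bar\mu_{0,0}$ by $\lfloor m/(2K)\rfloor$ ECs per stratum, with variance $o(\sigma^2\epsilon/n_0)$, which is negligible. Both estimates are unbiased and independent of what follows.

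Subtract each CC outcome from the average of $\lfloor m/(2n_0)\rfloor$ new ECs of the same stratum. The difference has mean $\delta_j$ and known variance $\tilde\sigma^2=\{1+o(1)\}\sigma^2$. For a constant $\bar n\ge2/\eta$, let $q=\lfloor n_0/\{(1+4\eta)\bar nK\}\rfloor$, so that $q\to\infty$.

A *unit* is a sum of $q$ such differences divided by $\tilde\sigma\sqrt q$. Units in stratum $j$ are i.i.d., with mean $\theta_j=\sqrt q\,\delta_j/\tilde\sigma$, variance one and sub-Gaussian constant $\kappa$. Since $\bar\delta=\tilde\sigma\sum_j\theta_j/(K\sqrt q)$, it suffices to estimate $\sum_j\theta_j$ from at most $(1+4\eta)\bar nK$ units with mean squared error at most $\{1+O(\eta)\}\Sigma^2$, where
$$\Sigma^2=K\sin^2\omega/\bar n\asymp csL .$$

The function $B(x)=\cos\omega/\cos\{\omega(1-x)\}$ decreases on $[0,1]$ from $1$ to $\cos\omega\ge\sin\eta$. It satisfies $|B'|\le C$ and
$$\int_0^1B^2=\frac{\sin\omega\cos\omega}{\omega},\qquad\int_0^1(B'/B)^2=\omega\tan\omega-\omega^2.\tag{S1}$$

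Both designs treat the strata independently. In a stratum with mean $\theta$, they return a statistic $U$. We verify the following properties, for some $I=\{1+o(1)\}\int_0^1B^2$ and with $V=cIL/\bar n$.

1. If $\theta=0$, then $\mathbb EU=0$ and $\mathbb EU^2\le\{1+O(\eta)\}I(\omega\tan\omega-\omega^2)/\bar n+o(\omega^2)$.
2. If $\theta\ne0$, then $\mathbb E(U-\theta)^2\le\{1+O(\eta)\}V$ and $(\mathbb EU-\theta)^2=o(cL/s)$.
3. The total number of units has mean at most $(1+3\eta)\bar nK$ and variance $o(KsL)$.

These properties suffice. Since $sV=KI\omega^2/\bar n$, the first two and (S1) give
$$\mathbb E\Big\{\sum_j(U_j-\theta_j)\Big\}^2\le\{1+O(\eta)\}\frac{KI}{\bar n}\,\omega\tan\omega+o(csL)\le\{1+O(\eta)\}\Sigma^2 .$$
To enforce the budget, set aside one unit per stratum. If the procedure would exceed the remaining budget, stop it and report the sum of the units set aside. By Property 3 and Chebyshev's inequality, this has probability $o(\epsilon L)$. By independence, it adds $K\cdot o(\epsilon L)=o(\Sigma^2)$ to the risk.

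### S1.2 A confirmation test

Let $\Lambda=100\kappa^2\log K$, $C_1=8\kappa^2\log(1/\eta)$ and $K^{-1/2}\le h\le1$. The test $\mathcal T(h)$ draws new units, with partial sums $S_t$. At time $t$, it *abandons* if $t\ge C_1/h^2$ and $|S_t|<ht/2$. Otherwise it *confirms* if $|S_t|\ge\sqrt{\Lambda t}$. Its duration $D$ is at most $5\Lambda/h^2$, because one of the two conditions holds once $t\ge4\Lambda/h^2$.

**Lemma S1.** There is a constant $C_2=C_2(\eta,\kappa)$ such that:

(a) if $|\theta|\ge h$, then $\mathbb P(\text{abandon})\le\eta^{\theta^2/h^2}$;

(b) if $|\theta|\le h/4$, then $\mathbb ED\le C_2h^{-2}$ and $\mathbb ED^2\le C_2h^{-4}$;

(c) if $\theta\ne0$, then $\mathbb ED\le C_2(1+\Lambda/\theta^2)$;

(d) for every $\theta$, $\mathbb P(\text{confirm},\ 4\theta^2D\le\Lambda)\le K^{-10}$.

*Proof.* By symmetry of the argument, take $\theta\ge0$. In (a), abandoning implies $S_t-\theta t\le-\theta t/2$ for some $t\ge C_1/h^2$. With $u=\theta/(2\kappa^2)$, the supermartingale $\exp\{-u(S_t-\theta t)-\kappa^2u^2t/2\}$ then reaches $\exp\{C_1\theta^2/(8\kappa^2h^2)\}$. The maximal inequality gives (a).

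In (b), $D>t\ge C_1/h^2$ implies $|S_t-\theta t|\ge ht/4$. In (c), $D>t\ge4\Lambda/\theta^2$ implies $|S_t-\theta t|\ge\theta t/2$. Summing the sub-Gaussian tails gives both claims.

The event in (d) implies $|S_t-\theta t|\ge\sqrt{\Lambda t}/2$ for some $t\le5\Lambda K$. Its probability is at most $10\Lambda Ke^{-\Lambda/(8\kappa^2)}\le K^{-10}$. ∎

### S1.3 The screen

Fix a batch size $b$. To form an input $\psi$, take $b^{-1/2}$ times the sum of $b$ new units, divide by a constant $M$, and clip to $[-1,1]$. Put $x=\theta\sqrt b$. Run the screen based on (1) for $t=2,\dots,H$, drawing a further input only after a survival. The screen *passes* if it survives step $H$. Let $\zeta\le H$ be the number of inputs drawn.

**Lemma S2.** There are constants $M$, $H\ge3$ and $\bar\zeta\ge2$, depending only on $\eta$ and $\kappa$, such that, uniformly in $b$:

(a) if $x^2\ge1/H$, then $\mathbb P(\text{pass})\ge(1-2\eta)\,\bar\zeta\,(x^2\wedge1)/(c_0\log H)$;

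(b) $\mathbb E\zeta=\bar\zeta+O(|x|)+o(1)$;

(c) if $x=0$, then $C_2H\,\mathbb P(\text{pass})\le\eta\bar\zeta$.

*Proof.* We use the reverse martingale property of U-statistics (Berk, 1966). The U-statistic in (1) is the average of its leave-one-out versions, so $r_t\le\tilde r_t$ and the screen is well defined. Let $\mathcal E_t$ be generated by the unordered first $t$ inputs and all later inputs. Exchangeability gives $\mathbb E(r_{t-1}\mid\mathcal E_t)=\tilde r_t$. Since $\mathcal E_t\subset\mathcal E_{t-1}$ and $r_t/\tilde r_t$ is $\mathcal E_t$-measurable, induction gives $\mathbb P(\text{survive step }t\mid\mathcal E_t)=r_t$. Therefore
$$\mathbb P(\text{pass})=\mathbb Er_H\ge(\mathbb E\psi)^2,\qquad\mathbb E\zeta=2+\sum_{t=2}^{H-1}\mathbb Er_t .$$

First suppose that the units are Gaussian. Then $\mathbb E\psi$ is odd and increasing in $x$, with derivative $\mathbb P(|x+\xi|<M)/M$. Choose $M$ so that $(\mathbb E\psi)^2\ge(1-\eta/2)(x^2\wedge1)/M^2$ for all $x$.

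At $x=0$, let $v=\mathbb E\psi^2\le M^{-2}$ and $\bar\zeta=\mathbb E\zeta$. The U-statistic multiplied by $t$ converges in law to $v(\xi^2-1)$ and has bounded variance. Hence $t\,\mathbb Er_t\to c_0v$, and $\bar\zeta\sim c_0v\log H$ as $H\to\infty$. Choose $H$ so that
$$\bar\zeta\le(1+\eta)c_0M^{-2}\log H,\qquad C_2H\,\mathbb Er_H\le\eta\bar\zeta/2 .$$
This gives (a) and (c) with room to spare. Part (b) follows because $r_t$ is Lipschitz in the inputs.

In general, a centered batch is a standardized sum of at least $q$ i.i.d. terms with bounded third moments. Its Wasserstein-1 distance from $\mathcal N(0,1)$ tends to zero uniformly. Each of the finitely many $\mathbb Er_t$ therefore differs from its Gaussian value by $o(1)$, uniformly in $x$. ∎

## S2 Proof

### S2.1 Proof for Theorem 1: upper bound

Here $c=c_0$, so $\epsilon L\le5.1$. Since $\log K=L+\log(1/\epsilon)$,
$$\epsilon\Lambda\le600\kappa^2,\qquad\epsilon\Lambda^2=O(L).\tag{S2}$$

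**The design.** Take $\bar n=(C_2+4000\kappa^2)/\eta$ and $J=\lfloor\log(s/\sqrt L)/\log H\rfloor$. Put $B_k=B(k/J)$ and $I=J^{-1}\sum_{k=0}^{J-1}B_k^2$. For the *levels* $k=0,\dots,J-1$, define
$$b_k=H^k,\quad h_k^2=H^{-k-1},\quad w_k=\frac{\bar nB_k^2}{IJ},\quad g_k=\frac{w_k}{\bar\zeta b_k},\quad a_k=\frac{B_k-B_{k+1}}{w_k}.$$
Then $\sum_kw_k=\bar n$, $g_k\asymp1/(Lb_k)$ and $0\le a_k\le C$. Also put $g_*=L^{1/4}/s$ and $h_*=h_{J-1}$, so that $h_*^2\asymp\sqrt L/s$.

A *run* in a stratum uses new units and does one of three things.

- With probability $g_k$, it applies the screen with batch size $b_k$. If the screen passes, it then applies $\mathcal T(h_k)$.
- With probability $g_*$, it applies $\mathcal T(h_*)$ directly.
- Otherwise it draws nothing.

Let $F$ indicate that the run ends in a confirmation. At level $k$, let $S_i=Z_1+\dots+Z_i$ be the partial sums of the screen's units. Let $\nu$ be the smaller of $b_k\zeta$ and the first $i$ with $|S_i|\ge L^{1/8}\sqrt{b_k}$. Set $Q=a_kS_\nu$ and $A=a_k\nu$. If no screen is applied, set $Q=A=0$.

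Each stratum is processed as follows.

1. Apply $\mathcal T(1)$. If it confirms, return one new unit as $U$.
2. Otherwise perform one run. If $F=0$, return $U=Q$.
3. If $F=1$, let $D$ be the duration of that run's test, and let $\hat\theta$ be the mean of $D$ new units. Next, perform new runs until one confirms or $s$ have been made, and sum $1-A$ over these runs. Let $W$ be the average of $\lceil\eta^{-2}\rceil$ independent copies of this sum. Return $U=Q+\hat\theta W$.

Write $U'=Q+F\hat\theta W$ for the output of steps 2 and 3. Let $\rho$ be the probability of reaching step 2. By Lemma S1(a),
$$\rho\theta^2\le\eta\qquad\text{if }|\theta|\ge1.\tag{S3}$$

**The mean.** Let $p=\mathbb EF$ and $\beta=1-\mathbb EA$. Since $\sum_kg_kb_k=O(1)$, we have $|\beta|\le C$. Let $N$ be the number of runs in one copy in step 3, and let $\bar N=\mathbb EN\le s$. Then $p\bar N=1-(1-p)^s$. Moreover $\mathbb EN^2\le2\bar N^2$, because $\mathbb P(N>i+i')\le\mathbb P(N>i)\mathbb P(N>i')$.

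Wald's identity gives $\mathbb EQ=\theta(1-\beta)$ and $\mathbb EW=\beta\bar N$. Thus, for every error law,
$$\mathbb EU=\theta-\rho\,\theta\beta(1-p)^s.\tag{S4}$$

**Estimates for one run.** At level $k$, we have $|S_\nu|\le L^{1/8}\sqrt{b_k}+|\theta|+|Z_\nu-\theta|$. By Wald's identities, both $\mathbb E(Z_\nu-\theta)^2$ and $\mathbb E(S_\nu-\theta\nu)^2$ are at most $\mathbb E\nu\le Hb_k$. Hence $\mathbb ES_\nu^2+\theta^2\mathbb E\nu^2=O(L^{1/4}b_k+\theta^2)$. Averaging over levels gives
$$\mathbb EQ^2+\theta^2\mathbb EA^2=O(L^{1/4}+\theta^2).\tag{S5}$$

Let $|\theta|\ge h_*$, and let $k$ be the smallest level with $|\theta|\ge h_k$. We claim that
$$p\ge(1-3\eta)\frac{B_k^2(\theta^2\wedge1)}{V}+\frac{g_*}{2},\qquad\beta=B_k+o(1).\tag{S6}$$
For the first claim, apply Lemmas S2(a) and S1(a) to level $k$, where $x^2\wedge1=b_k(\theta^2\wedge1)$, and use $J\log H\le L$. The direct test supplies the term $g_*/2$.

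For the second claim, write
$$\mathbb EA=\sum_l(B_l-B_{l+1})e_l,\qquad e_l=\mathbb E(\nu\mid\text{level }l)/(\bar\zeta b_l)\le H,$$
and consider three ranges of $l$.

- If $l\le k-\log L$, then $\theta^2b_l\le1/L$. Kolmogorov's inequality gives $\mathbb P(\nu\ne b_l\zeta)=o(1)$, and Lemma S2(b) gives $e_l=1+o(1)$.
- If $l\ge k+\log L$, then $\theta^2b_l\ge L/H$ and $b_l\ge L$. The bound on $\theta^2\mathbb E\nu^2$ gives $e_l=o(1)$.
- The remaining $O(\log L)$ levels contribute $O(1/L)$ each.

Hence $\mathbb EA=1-B_k+o(1)$, which proves (S6).

**Property 2.** If $|\theta|<h_*$, the bias in (S4) is $O(h_*)$. Otherwise put $y=|\theta|\wedge1$. By (S3) and (S6), the absolute bias is at most
$$Cy\exp\{-sy^2/(CL)-L^{1/4}/2\}=O(h_*).$$
In both cases its square is $O(\sqrt L/s)$, as required.

The main part of $U'$ is $\Pi=F\theta\beta\bar N$, and $\mathbb E\Pi^2\le\theta^2\beta^2\min(1/p,s)$. For $|\theta|<h_*$, this is $O(\sqrt L)$. Together with (S6), we obtain for every $\theta$
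$$\mathbb E\Pi^2\le(1+4\eta)V\max(1,\theta^2).\tag{S7}$$

The remainder is $U'-\Pi=Q+F\theta(W-\mathbb EW)+F(\hat\theta-\theta)W$. One copy in step 3 equals $\beta N-\sum_{i\le N}(A_i-\mathbb EA)$, so its variance is at most $2\beta^2\bar N^2+2\bar N\,\mathbb EA^2$. Therefore
$$p\theta^2\operatorname{Var}W\le2\eta^2\big(\mathbb E\Pi^2+\theta^2\mathbb EA^2\big).$$
Lemma S1(d) gives $\mathbb E(F/D)\le4p\theta^2/\Lambda+K^{-10}$, and $|W|=O(s^2)$ always. Hence
$$\mathbb E\{F(\hat\theta-\theta)W\}^2\le(4/\Lambda)\big(\mathbb E\Pi^2+p\theta^2\operatorname{Var}W\big)+O(K^{-6}).\tag{S8}$$
Combining these bounds with (S5) gives
$$\mathbb E(U'-\Pi)^2\le7\eta^2\,\mathbb E\Pi^2+O(L^{1/4}+\theta^2).\tag{S9}$$
Finally, $\mathbb E(U-\theta)^2\le1+\rho\,\mathbb E(U'-\theta)^2$. By (S3), (S7), (S9) and $V\asymp L$, this is at most $\{1+O(\eta)\}V$.

**Property 1.** Let $\theta=0$. Then $\mathbb EU=0$ by (S4). Lemma S1(d) and (S8) give $\|U\|_2\le\|Q\|_2+O(K^{-3})$. Wald's identity and Lemma S2(b) give $\mathbb EQ^2\le\{1+o(1)\}\sum_kw_ka_k^2$. By the inequality $1-y\le-\log y$ and Cauchy–Schwarz,
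$$\sum_kw_ka_k^2=\frac{IJ}{\bar n}\sum_k\Big(1-\frac{B_{k+1}}{B_k}\Big)^2\le\frac I{\bar n}\int_0^1(B'/B)^2 .$$
Now apply (S1).

**Property 3.** By Lemma S1(b) and (S2), step 1 has total expected cost at most $(C_2+1)K+5s\Lambda\le\eta\bar nK$. Let $\Gamma$ be the cost of one run. Always $\Gamma=O(s\Lambda L^{-1/2})$.

If $\theta=0$, Lemmas S1(b) and S2(b,c) give
$$\mathbb E\Gamma\le\sum_kg_kb_k\bar\zeta\{1+\eta+o(1)\}+C_2g_*h_*^{-2}=(1+\eta)\bar n+o(1),$$
and likewise $\mathbb E\Gamma^2=O(s)$. Step 3 is reached with probability at most $K^{-10}$ and costs $O(s^2\Lambda)$. It therefore contributes $o(1)$ to both moments.

Now let $\theta\ne0$. The screens, and the tests with $h_k\ge4|\theta|$, contribute $O(1)$ to $\mathbb E\Gamma$. The other levels have total probability $O\{(\theta^2\wedge1)/L\}$, so their tests contribute $O(\Lambda/L)$ by Lemma S1(c). The direct test contributes $O(\Lambda L^{-1/4})$. Thus
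$$\mathbb E\Gamma=O(\Lambda L^{-1/4}),\qquad\mathbb E\Gamma^2=O(s\Lambda^2L^{-3/4}).$$
Step 3 is reached with probability at most $p$, and $p\bar N\le1$. By Wald's identities, steps 2 and 3 together have expected cost $O(\mathbb E\Gamma)$. The second moment of that cost is
$$O\{\mathbb E\Gamma^2+s(\mathbb E\Gamma)^2\}=O(s\Lambda^2L^{-1/2}).$$

Sum over strata and use (S2). The total cost has mean at most $\{1+2\eta+o(1)\}\bar nK$ and variance $O(Ks+s^2\Lambda^2L^{-1/2})=O(Ks\sqrt L)$. This completes the upper bound. ∎

### S2.2 Proof for Theorem 1: lower bound

We set up the argument for both theorems. Take $c=c_0$ for Theorem 1 and $c=2(1-\eta)\lambda$ for Theorem 3. The minimax risk increases with $s$, and both claimed factors eventually equal one at $s=\lfloor6K/\log K\rfloor$. We may therefore assume $s\le6K/\log K$. Then $\epsilon L\le6$ and $c\epsilon\to0$.

Take Gaussian errors, EC means zero, CC means $-\delta_j$ and a common treated mean $\mu$. Let each CC count as time $K/n_0$, and put $\theta_j=\delta_j\sqrt{n_0/K}/\sigma$. After rescaling and a change of sign, the partial sums in stratum $j$ are values of a Brownian motion with drift $\theta_j$. They are observed until a time $T_j$, with $\sum_jT_j\le K$.

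**The prior.** Define
$$\epsilon'=(1-s^{-1/4})\epsilon,\quad L'=\log(s/L^2),\quad\theta_-=L\sqrt{c/s},\quad\omega=\min\{\sqrt{c\epsilon'L'},\pi/2\}.$$
Let $y(\theta)$ be $(\omega/L')\log(\theta^2/\theta_-^2)$, clipped to $[0,\omega]$. Let $G$ have mass $1-\epsilon'$ at zero and density $\epsilon'/(L'|\theta|)$ on $\theta_-\le|\theta|\le\sqrt c$. On the support of $G$, put
$$\rho(0)=0,\qquad\rho(\theta)=\frac{\omega\cos y(\theta)}{\epsilon'\theta},\qquad dG_u=(1+u\rho)\,dG .$$
The function $\rho$ is odd, and $\|\rho\|_\infty=O(\sqrt{K/L})$. For $|u|\le u_0=L^{1/4}/\sqrt K$, the measure $G_u$ is therefore a probability measure with $dG_u/dG=1+o(1)$. Its mean is $u\int_0^\omega\cos y\,dy=u\sin\omega$.

Draw $u$ from the density $u_0^{-1}\cos^2\{\pi u/(2u_0)\}$ on $[-u_0,u_0]$, whose Fisher information is $\pi^2/u_0^2=o(K)$. Given $u$, draw the $\theta_j$ independently from $G_u$. Draw $\mu$ independently from a centered normal law.

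With $\ell_\theta=e^{\theta x-\theta^2t/2}$, define
$$D(t,x)=\int\ell_\theta\,dG\ge1-\epsilon,\qquad N(t,x)=\int\rho\,\ell_\theta\,dG .$$

**Lemma S3.** Let $X$ be a standard Brownian motion under $\mathbb E_0$. The inequality
$$\mathbb E_0\frac{N(T,X_T)^2}{D(T,X_T)}\le\{1+O(\eta)\}\,\mathbb E_0\{T\,D(T,X_T)\}$$
holds (a) for every bounded stopping time $T$ if $c=c_0$, and (b) for every constant $T$ if $c=2(1-\eta)\lambda$.

**The lower bound, given the lemma.** The likelihood of $u$ is proportional to $\prod_j(D+uN)$, where the $j$th factor is evaluated at the data of stratum $j$. The score is $\sum_jM_j$, with $M_j=N/(D+uN)$.

As the experiment proceeds, $M_j$ is the posterior mean of $\rho(\theta_j)/\{1+u\rho(\theta_j)\}$ given $u$. It is thus a bounded martingale with mean zero. At most one $M_j$ moves at each step, so these martingales are orthogonal.

Given $u$, condition on the design's random numbers and on all outcome sequences other than the CCs of stratum $j$. Then $T_j$ is a stopping time for the remaining sequence, and it is constant for a non-adaptive design. Lee and Valiant (2021) use a related reduction to a single sequence. By a change of measure and Lemma S3,
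$$\mathbb E_uM_j^2=\mathbb E_0\frac{N^2}{D+uN}\le\{1+O(\eta)\}\,\mathbb E_0\{T_j(D+uN)\}=\{1+O(\eta)\}\,\mathbb E_uT_j .$$
The Fisher information for $u$ is therefore at most $\{1+O(\eta)\}K$.

We now use the van Trees inequality (Gill and Levit, 1995). For a smooth likelihood and a smooth prior density vanishing at its endpoints, it bounds the Bayes risk for $au$ below by $a^2$ divided by the sum of the prior information and the average Fisher information. Every estimator of $u\sin\omega$ thus has Bayes risk at least $\{1-O(\eta)\}\sin^2\omega/K$.

Since $\sin^2\omega\asymp\min(c\epsilon L,1)$, we have $c\epsilon=o(\sin^2\omega)$. Also $\mathbb E(\bar\theta-u\sin\omega)^2\le c\epsilon/K$. By the triangle inequality, the same lower bound holds for estimating $\bar\theta$.

Next, condition the prior on $\|\theta\|_0\le s$. Before conditioning, $\|\theta\|_0$ is binomial with mean $s-s^{3/4}$. Bernstein's inequality and Cauchy–Schwarz give $\mathbb E(\|\theta\|_0^2;\|\theta\|_0>s)=o(1)$. The Bayes estimator of $\bar\theta$ under the conditioned prior is bounded by $\epsilon\sqrt c$, so its expected loss on the excluded event is $o(c/K^2)$. The conditioned Bayes risk is therefore also at least $\{1-O(\eta)\}\sin^2\omega/K$.

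Finally, $\tau=\mu+\sigma\sqrt{K/n_0}\,\bar\theta$. The likelihood factorizes, so $\mu$ and $\bar\theta$ are independent a posteriori and their Bayes risks add. Letting the prior variance of $\mu$ tend to infinity gives the lower bound
$$\frac{\sigma^2}{n_1}+\{1-O(\eta)\}\frac{\sigma^2}{n_0}\sin^2\omega .$$
This is the desired bound, since $\epsilon'L'\sim\epsilon L$.

**Proof of Lemma S3(a).** We construct a function that nearly dominates $N^2/D$ and grows at nearly unit rate. Write $z=x/\sqrt t$ and $y_t=y(t^{-1/2})$.

*Step 1: an explicit function.* Let $v$ be even and zero on $[-1,1]$, with
$$v(z)=(z-1)^2+\int_1^z(z-a)^2e^{(a^2-1)/2}\,da\qquad(z\ge1).$$
For $z>1$, we have $v'''=2e^{(z^2-1)/2}$, so the second derivative of $v''-zv'+2v$ is $v''''-zv'''=0$. At $z=1+$, the expression $v''-zv'+2v$ has value $2$ and derivative $0$. Together with l'Hôpital's rule, this gives
$$v''-zv'+2v=2\quad(z>1),\qquad v(z)\sim c_0\sqrt{2\pi}\,z^{-3}e^{z^2/2},\quad v'(z)\sim zv(z)\quad(z\to\infty).\tag{S10}$$

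Let $\beta=4\epsilon/\eta$, which tends to zero, and let $f(z)=v(z)\max(1,|z|)^{-\beta}$. For $z>1$,
$$f''-zf'+2f=z^{-\beta}\big[2+\beta\{v-2v'/z+(1+\beta)v/z^2\}\big]\le2+C\beta-\beta f/2,$$
because (S10) bounds the term in braces by $C-v/2$. With $\mathcal G=\partial_t+\tfrac12\partial_x^2$, it follows that $\mathcal G\{tf(z)\}\le1+C\beta-\beta f/4$ for $|z|\ne1$.

*Step 2: its growth.* Put $g_t=\cos^2y_t+\eta$ and
$$\mathcal V(t,x)=x^2\sin^2y_t+g_t\,tf(z).$$
The function $y_t$ is nonincreasing, with $|t\,\partial_ty_t|\le\omega/L'$. Hence $t\,\partial_tg_t\le2\omega^2/L'\le\epsilon\le\beta g_t/4$. Almost everywhere,
$$\mathcal G\mathcal V\le\sin^2y_t+g_t(1+C\beta)\le1+2\eta .$$

The function $\mathcal V$ is nonnegative and locally Lipschitz in $t>0$, and $\partial_x\mathcal V$ is locally Lipschitz. Apply Itô's formula from a time $t_0>0$, with localization and Fatou's lemma. By (S10), $\mathbb Ev(\xi)<\infty$, so $\mathbb E_0\mathcal V(t_0,X_{t_0})=O(t_0)$. Letting $t_0\to0$ gives
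$$\mathbb E_0\{\mathcal V(T,X_T);T>0\}\le(1+2\eta)\,\mathbb E_0T.\tag{S11}$$

*Step 3: small biases.* Write $w=\theta\sqrt t$. Fix $w_1\ge1$, and let $N_1$ be the part of $N$ with $|w|\le w_1$. By Cauchy–Schwarz,
$$\frac{N^2}{D}\le\frac{N_1^2}{1-\epsilon'}+\int_{|w|>w_1}\rho^2\ell_\theta\,dG.\tag{S12}$$
Pairing $\theta$ with $-\theta$ gives
$$N_1=\int_0^{w_1/\sqrt t}\frac{\sinh(\theta x)}{\theta}\,e^{-\theta^2t/2}\,d\sin y(\theta).$$
Use $|\sinh a|\le|a|+a^2e^{|a|}$ and $d\sin y(\theta)\le\pi\,d\theta/(L'\theta)$. With a constant depending on $w_1$,
$$|N_1|\le|x|\sin y_t+C\sqrt t\,e^{2w_1|z|}/L.\tag{S13}$$
By (S10), $e^{4w_1|z|}\le C\{1+f(z)\}$. Hence $N_1^2\le x^2\sin^2y_t+o(1)\,t\{1+f(z)\}$.

*Step 4: large biases.* Let $w_2=\epsilon^{-2}$. On $|w|>w_2$, we have $\rho^2=o(1)\,t$, so this range contributes $o(1)\,tD$ to (S12). On $|w|\ge1$, we have $y(\theta)\ge y_t$. Since $\omega^2\le c\epsilon'L'$, on this range
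$$\rho^2\,dG\le c\,t\cos^2y_t\;|w|^{-3}\,dw.\tag{S14}$$
It remains to show that, for a suitable fixed $w_1$,
$$\Xi(z):=c_0\int_{w_1<|w|\le w_2}e^{wz-w^2/2}|w|^{-3}\,dw\le(1+2\eta)f(z)+\eta.\tag{S15}$$

By Laplace's method and (S10), the same expression integrated over all $|w|>1$ is asymptotic to $v(z)$. Choose $z_1$ so that it is at most $(1+\eta)v(z)$ for $|z|\ge z_1$. There are three ranges of $z$.

- For $|z|\le z_1$, choose $w_1$ so large that $\Xi(z)\le\eta$.
- For $z_1\le|z|\le2w_2$, we have $|z|^\beta\to1$ uniformly, because $\epsilon\log(1/\epsilon)\to0$. Thus $\Xi\le(1+2\eta)f$.
- For $|z|>2w_2$, we have $\Xi(z)\le e^{3z^2/8}\le v(z)/|z|\le f(z)$.

This proves (S15). Combining (S12)–(S15) gives
$$N^2/D\le(1+2\eta)\mathcal V+2\eta\,tD$$
for all $t>0$ and all $x$. Since $N(0,0)=0$ and $D\ge1-\epsilon$, inequality (S11) proves Lemma S3(a), and with it Theorem 1. ∎

### S2.3 Proof for Theorem 2

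When the RE-only estimator is used, the claim follows from Lyapunov's theorem. Otherwise use the notation of Section S2.1. The probability of exhausting the budget tends to zero, and the total bias is $o(\Sigma)$.

In each stratum we split $U-\theta$ into a bounded part $U^\circ$ and a remainder. Set $U^\circ=0$ if step 2 is not reached. If it is reached, define $U^\circ$ as follows.

- For $0<|\theta|\le1$, take $U^\circ=\Pi$. By (S6), $|\Pi|\le C\max(sh_*,\sqrt{L/g_*})=O(\sqrt s\,L^{3/8})$. By (S9), the remainder has second moment $O(\eta)V$.
- For $|\theta|>1$, take $U^\circ=0$. By (S3), (S7) and (S9), the remainder has second moment $O(\eta)V$.
- For $\theta=0$, take $U^\circ=Q\,\mathbf 1(|Q|\le\sqrt s)$. Since $L^{1/8}\sqrt{b_k}=o(\sqrt s)$, the event $|Q|>\sqrt s$ implies $|Z_\nu|\ge|S_\nu|/2\ge\sqrt s/C$. Wald's identity gives $\mathbb E(Z_\nu^2;|Z_\nu|\ge\sqrt s/C)=o(\mathbb E\nu)$. The remainder therefore has second moment $o(\mathbb EQ^2)+O(K^{-6})$.

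The $U_j^\circ$ are thus independent and uniformly $o(\Sigma)$, and the sum of the remainders has variance $O(\eta)\Sigma^2$. Let $\eta\to0$ slowly. Then $(\hat\tau-\tau)/\sqrt{\mathcal R^*}$ is, up to $o_p(1)$, a sum of independent centered terms from the treated patients and the $U_j^\circ$. Their total variance is at most $1+o(1)$, and their third absolute moments sum to $o(1)$.

Along any sequence of distributions in $\mathcal P$, every subsequence therefore has a further subsequence with limit $\mathcal N(0,v)$ for some $v\in[0,1]$. This proves the theorem. ∎

### S2.4 Proof for Theorem 3

**Lower bound.** By Section S2.2, only Lemma S3(b) remains. Use the notation of that section, with $c=2(1-\eta)\lambda\to\infty$ and $T=t$ fixed. Let $N_1$ be the part of $N$ with $|w|\le1$. Let $N_2$ and $D_2$ be the parts of $N$ and $D$ with $1<|w|\le\sqrt c$. By Cauchy–Schwarz,
$$\frac{N^2}{D}\le\frac{(N_1+N_2)^2}{1-\epsilon'+D_2}+\int_{|w|>\sqrt c}\rho^2\ell_\theta\,dG .$$
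By (S14) and $\mathbb E_0\ell_\theta=1$, the last term has mean at most $t\cos^2y_t$. By (S13), $\|N_1\|_2\le\sqrt t\,\{\sin y_t+o(1)\}$.

For the middle range, $N_2^2\le(ctL'/\epsilon')D_2^2$ and $D_2^2/(1-\epsilon'+D_2)\le2D_2^{1+\eta}$. Since $\|\ell_\theta\|_{1+\eta}=e^{\eta w^2/2}$, Minkowski's inequality gives $\|D_2\|_{1+\eta}\le(\epsilon'/L')(\log c)\,e^{\eta c/2}$. Using $\epsilon'/L'\sim e^{-\lambda}$, we obtain
$$\mathbb E_0\frac{N_2^2}{1-\epsilon'+D_2}\le Ctc^3\exp\{-\eta\lambda+\eta(1-\eta^2)\lambda\}=o(1)\,t .$$
Altogether, $\mathbb E_0(N^2/D)\le\{1+o(1)\}t$. Since $\mathbb E_0D=1$, this is the claim.

**Upper bound.** We verify Properties 1–3 of Section S1.1 with $c=2(1+\eta)\lambda$. Put $i_0=\lceil1/\eta\rceil$, $\bar n=i_0^2$, $t_*=i_0s$ and $I=\int_0^1B^2$. For $i\le i_0$, let $B_i=P_i=1$ and $a_i=0$. For $i_0<i\le t_*$, let
$$B_i=B\Big(\frac{\log(i/i_0)}{L}\Big),\qquad P_i=\frac{\bar nB_i^2}{ILi},\qquad a_i=\frac{B_{i-1}-B_i}{P_i}=O(1).$$

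Independently for each stratum, draw $T\le t_*$ with $\mathbb P(T\ge i)=P_i$. Give the stratum $T$ main units and $\lceil\eta T\rceil$ auxiliary units. Comparing a sum with an integral gives $\mathbb ET\le i_0+\bar n$, and $\mathbb ET^2=O(s)$. This proves Property 3. Whether the budget is exceeded is known before enrollment, so the design is non-adaptive.

Extend the main units to an infinite sequence $Z_1,Z_2,\dots$. Let $D$ be the first $i$ with $|Z_1+\dots+Z_i|\ge\sqrt{ci}$. If $D\le T$, let $\hat\theta$ be the mean of the first $\lceil\eta D\rceil$ auxiliary units. Return $U=U_1+U_2$, where
$$U_1=\sum_{i\le T\wedge D}a_iZ_i,\qquad U_2=\mathbf 1(D\le T)\,\hat\theta\,B_D/P_D .$$

The sum for $\mathbb EU_1$ telescopes to $\theta\,\mathbb E(1-B_{D\wedge t_*})$. Hence $\mathbb EU=\theta-\theta B_{t_*}\mathbb P(D>t_*)$. The Gaussian tail bound gives
$$\mathbb P(D>i)\le\exp\{-(|\theta|\sqrt i-\sqrt c)_+^2/2\}.$$
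It follows that the squared bias is $O(c/s)$, and that
$$\theta^2\,\mathbb E(D-1)\le\int_0^\infty e^{-(\sqrt a-\sqrt c)_+^2/2}\,da=\{1+o(1)\}c.\tag{S16}$$

Given $D\le i_0$, the mean of $(U_2-\theta)^2$ is at most one. Given $D>i_0$, it is at most $(IL/\bar n)(\theta^2D+1/\eta)+\theta^2$, and $D\le(1+\eta)(D-1)$. By (S16), $\mathbb E(U_2-\theta)^2\le\{1+\eta+o(1)\}V$. Also,
$$\mathbb EU_1^2\le2\sum_ia_i^2P_i+C\theta^2\sum_{i>i_0}iP_i\,\mathbb P(D\ge i)=O(1+c/L)=o(V).$$
This proves Property 2.

Finally, let $\theta=0$. Cauchy–Schwarz and $i\log\{i/(i-1)\}\le1+\eta$ for $i>i_0$ give
$$\mathbb EU_1^2\le\frac{IL}{\bar n}\sum_{i_0<i\le t_*}i\Big(\frac{B_{i-1}}{B_i}-1\Big)^2\le\{1+\eta+o(1)\}\frac I{\bar n}\int_0^1(B'/B)^2 .$$
Cover $[1,t_*]$ by $O(cL)$ intervals whose endpoints have ratio $1+1/c$. On each interval, the Gaussian maximal inequality bounds the probability of crossing $\pm\sqrt{ci}$ by $Ce^{-c/2}$. Thus
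$$\mathbb EU_2^2\le CL\,\mathbb P(D\le t_*)=O\{cL^2(\epsilon/L)^{1+\eta}\}=o(\omega^2).$$
This proves Property 1 and completes the proof of Theorem 3. ∎
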